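# Revealing Role Models on Arbitrary Graphs with Random Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Blum, Naggita, Walter and Wang, a social planner reveals whether up to $K$ role models are positive or negative, so that more agents emulate positive ones. Negative reveals destroy submodularity, and the greedy algorithm may obtain only an $O(1/\sqrt n)$ fraction of the optimal welfare of $n$ agents. We ask whether a graph can cause this failure by itself, or whether the labels must also be placed adversarially.

We let the graph and budget be arbitrary, draw the labels independently, and compare expected welfare with that of an optimal planner who sees all labels. If every role model is positive with the same known probability $p$, we obtain a $(1-1/e)$-approximation with no bound on degrees. For $p\le 1/2$, our algorithm reveals only positive role models. No larger constant is efficiently achievable for all $p$ unless $\mathrm{NP}=\mathrm{RP}$.

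If the probabilities within each neighborhood differ by a factor of at most $\Lambda$, the largest factor by which negative reveals can raise expected optimal welfare is $\sqrt\Lambda/2+O(1)$. In the same setting, the unmodified greedy algorithm obtains an $\Omega(1/\sqrt\Lambda)$ fraction of the expected optimal welfare gain. This order is tight for greedy. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no efficient algorithm improves the exponent.

## 1 Introduction

Suppose a trade association wants apprentices to learn safe working habits. Each apprentice copies one of the senior workers they know, without being able to tell who is careful. The association has inspection records and room in its newsletter for a few profiles. A favorable profile attracts every apprentice who knows its subject, while an unfavorable one only removes a bad option. Should the association print unfavorable profiles at all?

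Blum, Naggita, Walter and Wang [BNWW26] introduced a model of this decision and showed that negative examples can be indispensable. In their construction, $n$ agents share about $\sqrt n$ negative role models, and each agent also has a private positive one. Revealing all the shared role models helps everybody. Revealing the same number of positive ones, as the greedy algorithm does, yields welfare $O(\sqrt n)$. Their experiments look quite different: optimal solutions there are mostly positive, and greedy performs well. They suggest that this is because the graphs are well connected and balanced.

The construction needs both a particular graph and a particular labeling, in which every popular role model is negative and every obscure one is positive. We separate the two and ask:

> *If an adversary chooses the graph and the budget, but the labels are random, how much can negative role models be worth, and how well can an efficient planner do?*

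Randomness does not simply average the difficulty away. If agents have $d$ neighbors, each positive with probability $1/d$, then an agent has exactly one positive neighbor with constant probability. This is the case in which submodularity fails most severely. Moreover, the optimal planner sees the labels and can search the graph for unusual regions.

**Contributions.** Throughout, labels are independent and the graph and budget are arbitrary. Approximation factors are ratios of expectations unless stated otherwise.

1. When all role models share a known prior $p$, we give a polynomial-time $(1-1/e)$-approximation to the unrestricted optimal welfare. For $p\le1/2$ it reveals no negative role model. No better constant holds for all $p$ unless $\mathrm{NP}=\mathrm{RP}$ (Section 3).

2. When priors within a neighborhood differ by a factor of at most $\Lambda$, the worst-case welfare advantage of allowing negative reveals lies between $\rho(\Lambda)$ and $\rho(\Lambda)+1$. Here $\rho(\Lambda)=\sqrt\Lambda/2+O(1)$ is explicit, and $\rho(1)=4/3$ (Section 4.1).

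3. Under the same condition, classic greedy approximates the optimal welfare *gain* within $(1-1/e)/(4\sqrt\Lambda+8)$. We show that the order is tight for greedy, and that the exponent is conditionally optimal for all efficient algorithms. We also derive guarantees for noisy adversarial labels and for group fairness. None of these guarantees limits the number of negative neighbors (Sections 4.2 and 4.3).

### 1.1 Related Work

**Revealing role models.** The closest work is [BNWW26]; see also [Nag26, Chapter 5]. Its $1-1/e$ guarantee is relative to the best *positive-only* solution. Against the unrestricted optimum, it approximates the gain within $(1-1/e)/c$ when agents have at most $c$ negative neighbors. With random labels, $c$ typically grows with the degree. Its authors propose stochastic block models as future work, whereas we keep the graph adversarial. Our lower-bound examples in Theorems 3 and 5(a) reuse their graph.

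**Non-submodular maximization.** General guarantees for greedy depend on quantities such as the submodularity ratio [DK11] or supermodular curvature [BB18]. These are worst-case quantities of the realized objective. A single agent with one positive and $d-1$ private negative neighbors forces the submodularity ratio down to $1/(d-1)$, so such bounds do not give our results.

**Beyond worst-case analysis.** Our model follows semi-random [BS95] and smoothed [ST04] analysis. Greedy has been studied under random budgets [RZ21] and on average-case coverage instances [BCS26], where the objective is already submodular. We borrow the idea of examining the elements that greedy would have taken had they been sampled, which appears in distributed submodular maximization [KMVV13, BENW15]. Running greedy on modified weights is also a familiar device; see [SVW17].

## 2 Problem Formulation

We use the model of [BNWW26]. A bipartite graph joins a set $\mathcal X$ of $n$ agents to a set $\mathcal T$ of targets (role models), each labeled positive or negative. We write $N(\cdot)$ for neighborhoods. Agent $x$ has $d_x\ge1$ neighbors, of which $a_x$ are positive and $b_x$ are negative.

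### Agents' choices and social welfare

If the labels of $S\subseteq\mathcal T$ are revealed, agent $x$ emulates a positive target with probability

$$
Q^S(x)=\begin{cases}1&\text{if $S$ contains a positive neighbor of $x$},\\ a_x/|N(x)\setminus S|&\text{otherwise.}\end{cases}
$$

We use the convention $0/0=0$. Note that $Q^S(x)$ is nondecreasing in $S$. The welfare is $F(S)=\sum_xQ^S(x)$ and the gain is $G(S)=F(S)-F(\emptyset)$. For a budget $K\ge1$, let

$$
\mathrm{OPT}=\max_{|S|\le K}F(S),\qquad G^\star=\mathrm{OPT}-F(\emptyset).
$$

Let $\mathrm{OPT}^+$ be the maximum welfare over sets of at most $K$ positive targets.

### Random labels

After the graph and budget are fixed, each target $t$ is independently positive with probability $p_t\in(0,1]$, its *prior*. The priors have *spread at most $\Lambda$* if $p_s\le\Lambda p_t$ whenever $s$ and $t$ share an agent. Priors in distant parts of the graph may differ by much more.

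Both our algorithms and the optimal planner see all labels. An algorithm with output $S$ has *welfare ratio* $\alpha$ if $\mathbb EF(S)\ge\alpha\,\mathbb E\,\mathrm{OPT}$, and *gain ratio* $\alpha$ if $\mathbb EG(S)\ge\alpha\,\mathbb EG^\star$. For $\alpha\le 1$, the second implies the first.

### The classic greedy algorithm

*Classic greedy* adds a target of largest marginal gain $K$ times and returns the resulting set $S_g$. For a set $B$ of negative targets, write $\ell(B)=\sum_{t\in B}G(\{t\})$. Define

$$
M=\max\Big\{\mathrm{OPT}^+-F(\emptyset),\ \max_{B\text{ negative},\,|B|\le K}\ell(B)\Big\},
\qquad
\Theta=\sum_x\frac{b_x(b_x-1)}{d_x(d_x-1)}.
$$

**Lemma 1.** *For every labeling, $G(S_g)\ge(1-1/e)\max\{M,\ G^\star-\Theta\}$.*

The proof, in Appendix A, adapts the argument of [NWF78].

## 3 The Common Prior Model

We first describe an algorithm that makes sense for any priors. We then analyze it when all targets have the same prior $p$, writing $q=1-p$.

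### 3.1 The Scan-Greedy Algorithm

#### Overview of Algorithm 1

Although all labels are available, the algorithm reads them one at a time. It maintains the set $U$ of uninspected targets and the set $A$ of positive targets found so far. Only $A$ is revealed, so inspecting a negative target uses no budget.

An agent is *covered* if it has a neighbor in $A$. Let $r_x=|N(x)\cap U|$. For a parameter $\pi\in[0,1/2]$, define the weight and score

$$
\omega(r)=1-\max\{1/r,\pi\},\qquad W(t)=\sum_{x\in N(t)\text{ uncovered}}\omega(r_x)\quad(t\in U).
$$

> **Algorithm 1: Scan-Greedy** (parameter $\pi$, budget $K$)
>
> 1. Set $U\gets\mathcal T$ and $A\gets\emptyset$.
> 2. While $U\neq\emptyset$ and $|A|<K$:
>    - Remove from $U$ a target $t$ of largest score, breaking ties in a fixed order.
>    - Inspect its label, and add $t$ to $A$ if it is positive.
> 3. Return $A$.

The algorithm runs in polynomial time. Each choice depends only on labels already inspected. Hence, conditional on the history at any stopping time, the labels in $U$ are independent and retain their priors. We use this fact throughout.

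Every state of the algorithm also bounds the unrestricted optimum. Define

$$
Z_x=\begin{cases}1&\text{if $x$ is covered},\\ \max\{a_x/r_x,\pi\}&\text{if $x$ is uncovered and }a_x\ge1,\\0&\text{if }a_x=0.\end{cases}
$$

**Lemma 2.** *For every labeling, every state, and every $S\subseteq\mathcal T$,*

$$
F(S)\le\sum_xZ_x+|S|\max_{t\in U}W(t),
$$

*where the maximum is zero if $U=\emptyset$.*

*Proof.* If $x$ is covered or $a_x=0$, then $Q^S(x)\le Z_x$. Consider any other agent. If $S$ misses $N(x)\cap U$, then no positive neighbor is revealed and at least $r_x$ neighbors are unrevealed, so $Q^S(x)\le a_x/r_x\le Z_x$. Otherwise $Q^S(x)\le1\le Z_x+\omega(r_x)$. The added weights sum to at most $\sum_{t\in S\cap U}W(t)$. ∎

### 3.2 Approximation Guarantees

**Theorem 1.** *Fix any graph and budget, and let all labels be independent with prior $p$.*

*(a) If $p\le1/2$, Algorithm 1 with $\pi=p$ reveals only positive targets and satisfies*

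$$\mathbb EF(A)\ge(1-1/e)\,\mathbb E\,\mathrm{OPT}.$$

*(b) If $p\ge1/2$, classic greedy satisfies $\mathbb EF(S_g)\ge(1-1/e)\,\mathbb E\,\mathrm{OPT}$.*

*Proof sketch.* Lemma 2 lets the optimal planner reveal every inspected negative target for free. This helps less than one might expect, because an uncovered agent's remaining neighbors are still positive with probability only $p$.

For (a), we average the lemma over the $K$ selections with exponential multipliers, and compare the result with our welfare agent by agent. The free reveals are paid for by the baseline welfare and by the discount $1/r$ in $\omega(r)$. For an agent of degree $d\le 1/p$, the comparison reduces to the inequality $1+H_d-H_r\ge e(1-r/d)$ for harmonic numbers. Part (b) follows from Lemma 1. The full proof is in Appendix B.2. ∎

Together with Lemma 1, the theorem shows that classic greedy has welfare ratio at least $(1-1/e)^2$ for every common prior, without knowing $p$.

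When no single target is too influential, the comparison between the two optima also holds for typical labelings.

**Proposition 1.** *Let $\tau$ be the largest degree of a target. Along any sequence of instances with common priors $p\le1/2$ and $\mathbb E\,\mathrm{OPT}/\tau\to\infty$, we have $\mathrm{OPT}^+\ge(1-1/e-o(1))\,\mathrm{OPT}$ with probability $1-o(1)$.*

The proof is in Appendix B.3.

### 3.3 NP-Hardness Results

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $p\in(0,1/2]$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has welfare ratio $1-1/e+\varepsilon$ on all instances with common prior $p$.*

*Proof sketch.* Replace each set of a maximum coverage instance by enough identical targets that one is likely to be positive. See Appendix B.4. ∎

## 4 Unequal Priors and Welfare Gains

We now allow popularity and quality to be related, to an extent measured by the spread $\Lambda$.

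### 4.1 The Value of Negative Role Models

Define

$$
\rho(\Lambda)=\max_{h\in\mathbb Z_{\ge0}}\frac{(h+1)(h+\Lambda)}{h^2+h+\Lambda}
=1+\frac{\Lambda}{\min_{h\in\mathbb Z_{\ge1}}(h+1+\Lambda/h)}.
$$

Then $\rho(1)=4/3$ and $\rho(\Lambda)=\sqrt\Lambda/2+O(1)$. In the next theorem, the positive-only planner has budget $K'$, while $\mathrm{OPT}$ still refers to budget $K$.

**Theorem 3.** *For independent labels with spread at most $\Lambda$, Algorithm 1 with $\pi=0$ and budget $K'\ge1$ satisfies*

$$
\mathbb E\,\mathrm{OPT}\le\big(\rho(\Lambda)+K/K'\big)\,\mathbb EF(A).
$$

*Conversely, for each $\Lambda\ge1$ there is a budget $K$ with the following property. For every $K'$ and $\varepsilon>0$, some instance of spread at most $\Lambda$ has $\mathbb E\,\mathrm{OPT}$ at least $\rho(\Lambda)-\varepsilon$ times the expected welfare of the best set of at most $K'$ positive targets.*

Thus the supremum of $\mathbb E\,\mathrm{OPT}/\mathbb E\,\mathrm{OPT}^+$ lies in $[\rho(\Lambda),\rho(\Lambda)+1]$. As $K'/K\to\infty$, the worst-case advantage of negative reveals tends to exactly $\rho(\Lambda)$. The proof is in Appendix C.1.

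### 4.2 Approximation Guarantees for Classic Greedy

Gain is the stricter measure, since it gives no credit for the baseline welfare.

**Theorem 4.** *For every graph and budget, and independent labels with spread at most $\Lambda$,*

$$
\mathbb EG(S_g)\ge\frac{1-1/e}{4\sqrt\Lambda+8}\,\mathbb EG^\star .
$$

*For a common prior, the denominator can be replaced by $4$.*

*Proof sketch.* By Lemma 1, it suffices to compare $G^\star$ with $M$. For agents of degree $O(\sqrt\Lambda)$, negative reveals are additive up to a factor $O(\sqrt\Lambda)$. For agents with high priors, they can be compared with an additive solution in expectation. For the remaining agents, Algorithm 1 supplies a competitive positive solution. See Appendix C.2. ∎

**Corollary 1.** *Let an adversary choose the graph, budget and labels. If each label is then flipped independently with probability $\sigma\in(0,1/2]$, classic greedy has gain ratio at least $(1-1/e)\sqrt\sigma/12$.*

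*Proof.* Every prior is $\sigma$ or $1-\sigma$, so Theorem 4 applies with $\Lambda=1/\sigma$. ∎

The dependence on $\Lambda$ cannot be substantially improved, even for welfare.

**Theorem 5.** *(a) There are instances of spread $\Lambda$ on which classic greedy has welfare ratio $O(1/\sqrt\Lambda)$.*

*(b) Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon>0$ and every sufficiently large integer $\Lambda$, no randomized polynomial-time algorithm has welfare ratio $\Lambda^{-1/2+\varepsilon}$ on all instances of spread at most $\Lambda$.*

The hypothesis is stated, and the theorem proved, in Appendix C.3.

### 4.3 Fairness

Suppose the agents form $w\le K$ groups. Let $G_j$ be the gain of group $j$, and let $G_j^\star$ be its maximum under the whole budget $K$. The fairness guarantee of [BNWW26] for unrestricted reveals needs a bound on negative neighbors. Bounded spread can replace that assumption, in expectation.

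**Corollary 2.** *Suppose labels are independent with spread at most $\Lambda$. Run classic greedy for each group with budget $k=\lfloor K/w\rfloor$, and let $S$ be the union of the outputs. Then $|S|\le K$ and every group $j$ satisfies*

$$
\mathbb EG_j(S)\ge\frac kK\cdot\frac{1-1/e}{4\sqrt\Lambda+8}\,\mathbb EG_j^\star .
$$

The proof is in Appendix C.2.

## 5 Conclusion

With independent labels of bounded spread, no graph makes negative role models worth more than a constant factor in expected welfare, and no graph defeats greedy by more than a constant factor in expected gain. With a known common prior, the best efficient welfare guarantee that holds for all $p$ is $1-1/e$, unless $\mathrm{NP}=\mathrm{RP}$.

Some constants remain open. Over common priors $p\le1/2$, we place the supremum of $\mathbb E\,\mathrm{OPT}/\mathbb E\,\mathrm{OPT}^+$ between $4/3$ and $e/(e-1)$. We do not determine the best gain ratio for a common prior, and our results do not cover correlated labels.

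## A Missing Proofs for Section 2

*Proof of Lemma 1.* Write $\Delta_t(S)=F(S\cup\{t\})-F(S)$. Suppose a number $y$ and a set $O$ with $|O|\le K$ satisfy

$$
y-G(S)\le\sum_{t\in O\setminus S}\Delta_t(S)\qquad\text{for all }S. \tag{1}
$$

Then each greedy step gains at least $(y-G(S))/K$, so $G(S_g)\ge(1-1/e)y$. We verify (1) in three cases, agent by agent.

*First, let $O$ be positive and $y=G(O)$.* If an agent benefits from adding $O$ to $S$, a single neighbor in $O\setminus S$ gives it the whole benefit. Since $G(O)\le G(S\cup O)$, (1) follows.

*Second, let $O$ be negative and $y=\ell(O)$.* Agents with $a_x=0$ contribute nothing. For the others, $j\mapsto a_x/(d_x-j)$ is convex on $0\le j\le b_x$. Hence the agent's contribution to $\ell(O)$ is at most $1-a_x/d_x$, which suffices if $S$ contains a positive neighbor. If it does not, convexity shows that the agent's gain under $S$ is at least its contribution to $\ell(O\cap S)$. Convexity also shows that each target in $O\setminus S$ has at least its initial marginal value to the agent.

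*Third, let $O$ be optimal and $y=G^\star-\Theta$.* An agent's benefit from adding $O$ to $S$ can exceed the sum of its marginal benefits only if $a=a_x\ge1$ and $S\cup O$ contains no positive neighbor. Suppose it has $b\ge1$ negative neighbors outside $S$, of which $j$ lie in $O$, and put $r=a+b$. The excess is

$$
\frac a{r-j}-\frac ar-\frac{ja}{r(r-1)}.
$$

This is convex in $j$. It equals $0$ at $j=0$ and $b(b-1)/(r(r-1))$ at $j=b$. The last expression is nondecreasing in $b$ for fixed $a$, so it is at most the agent's term in $\Theta$. ∎

## B Missing Proofs for Section 3

### B.1 Three Elementary Estimates

Write $(y)_+=\max\{y,0\}$ and $H_d=\sum_{j=1}^d1/j$.

**Lemma 3.** *Let $p\le1/2$, $q=1-p$ and $\omega(r)=1-\max\{1/r,p\}$.*

*(a) For integers $1\le r\le d$, we have $1+H_d-H_r\ge e(1-r/d)$.*

*(b) If $r\ge2$ and $b\sim\mathrm{Bin}(r-1,q)$, then $\mathbb E\min\{b/r,q\}\ge\omega(r)/2$.*

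*(c) Let $r\ge 1$, $a\sim\mathrm{Bin}(r,p)$ and $z_r=\mathbb E[\max\{a/r,p\}\mathbf 1_{a\ge1}]$. Then*

$$p\le z_r\le p\Big(1+0.53\big(1-\tfrac1{rp}\big)_+\Big).$$

*Proof.* (a) We prove the inequality with $11/4>e$ in place of $e$. For $r=1$, the sequence $H_d-\frac{11}4(1-1/d)$ decreases until $d=3$, where it is zero, and then increases.

For $r\ge2$, put $y=r/d$. The trapezoid rule gives

$$H_d-H_r\ge-\ln y-\frac{1-y}{2r}\ge-\ln y-\frac{1-y}4 .$$

Also $\ln(3y)\le3y-1$ implies $1-\ln y\ge3(1-y)$. Combining the two proves (a).

(b) If $rp\le1$, then $b/r\le q$ always, and the expectation is $q\,\omega(r)\ge\omega(r)/2$.

Otherwise $r\ge3$ and $\omega(r)=q$. Put $s=1-1/r\ge2/3$ and $y=b/r$. Then

$$\mathbb Ey=qs,\qquad \mathbb Ey^2=q^2s^2+pq\,s(1-s)\le q^2s.$$

Since $\min\{y,q\}\ge y-y^2/(4q)$, the expectation is at least $3qs/4\ge q/2$.

(c) Put $\nu=rp$ and $\varphi=\mathbb E[(\nu-a)_+\mathbf 1_{a\ge1}]$, so that $z_r=p(1+\varphi/\nu)$. If $\nu\le1$ then $\varphi=0$. Otherwise we show $\varphi\le0.53(\nu-1)$. Let $P=\Pr[a=1]=\nu q^{r-1}$.

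- If $1<\nu\le2$, then $\varphi=(\nu-1)P$, and $P\le(1-1/r)^{r-1}\le1/2$.
- If $2<\nu\le5/2$, then $\ln(1-p)\le-2p/(2-p)$ gives $q^{r-1}\le e^{-2(\nu-p)/(2-p)}\le e^{-\nu}$. Hence $P\le2e^{-2}<0.28$. As $\nu-2\le(\nu-1)/3$, we get $\varphi\le(\nu-1)\big(P+(1-P)/3\big)\le0.52(\nu-1)$.
- If $\nu>5/2$, then $\varphi\le\frac12\mathbb E|a-\nu|\le\frac12\sqrt\nu\le0.53(\nu-1)$. ∎

### B.2 Proof of Theorem 1

#### Part (a)

**Step 1: averaging Lemma 2.** For $1\le i\le K$, *round $i$* consists of the inspections made while $|A|=i-1$. If the round finds a positive target $t_i$, let *snapshot $i$* be the state just before $t_i$ is removed from $U$, and let $W_i$ be its score then. Otherwise let snapshot $i$ be the final state, in which $U=\emptyset$, and let $W_i=0$.

Write $Z_{x,i}$ for $Z_x$ at snapshot $i$. Lemma 2 gives

$$\mathrm{OPT}\le\sum_xZ_{x,i}+KW_i .$$

Set $\mu_i=e^{i/K-1}$ and $\alpha_i=\mu_i-\mu_{i-1}$. Then $\sum_i\alpha_i=1-1/e$, and convexity of the exponential gives

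$$
K\alpha_i\le\frac{\mu_{i-1}+\mu_i}2=\mu_{i-1}+\frac{\alpha_i}2. \tag{2}
$$

Call $x$ *served* if it becomes covered by an inspection just before which $r_x\ge2$. Let $\chi$ be the indicator of this event. If $x$ is served, let $I$ be the round of that inspection and $R$ the value of $r_x$ just before it. Otherwise put $I=\infty$, and read terms multiplied by $\chi$ as zero.

Since $\omega(1)=0$, only served agents contribute to the $W_i$. Therefore

$$
(1-1/e)\,\mathrm{OPT}\le\sum_xC_x,\qquad C_x=\sum_i\alpha_iZ_{x,i}+\chi K\alpha_I\,\omega(R).
$$

It suffices to prove $\mathbb EC_x\le\mathbb EQ^A(x)$ for each agent. Fix $x$ and write $d=d_x$. Put $z=\max_{1\le r\le d}z_r=p(1+\xi)$. By Lemma 3(c),

$$
0\le\xi\le0.53\big(1-\tfrac1{pd}\big)_+ . \tag{3}
$$

**Step 2: rounds in which the agent remains unserved.** We claim that

$$
\mathbb E[Z_{x,i}\mathbf 1_{I>i}]\le z\Pr[I>i]. \tag{4}
$$

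The event $I>i$ is the disjoint union of two events.

- At the end of round $i$, the agent is uncovered and $r_x\ge2$. Then $t_i$, if it exists, is not its neighbor, so $Z_x$ is the same at the snapshot and at the end of the round. Conditional on the history at the end of the round, $a_x\sim\mathrm{Bin}(r_x,p)$. So $Z_{x,i}$ has conditional mean $z_{r_x}\le z$.
- By the end of round $i$, at least $d-1$ neighbors have been inspected, and the first $d-1$ were negative. Those inspections precede snapshot $i$, so $Z_{x,i}$ is the indicator that the remaining neighbor is positive. The event is already determined when the $(d-1)$st neighbor has been inspected (at the start, if $d=1$). So the conditional mean is $p\le z$.

This proves (4).

**Step 3: the serving round.** For $i>I$ we have $Z_{x,i}=1$. Also

$$\sum_i\alpha_i\mathbf 1_{I>i}=1-1/e-\chi(1-\mu_{I-1}).$$

Using (4) and $z\ge p$, we obtain

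$$
\mathbb EC_x\le(1-1/e)z+\mathbb E\Big[\chi\Big(q(1-\mu_{I-1})-\alpha_I(1-Z_{x,I})+K\alpha_I\omega(R)\Big)\Big].
$$

Condition on the history through the serving inspection. This fixes $I$ and $R$, and $a_x=R-b$ with $b\sim\mathrm{Bin}(R-1,q)$. Thus $1-Z_{x,I}=\min\{b/R,q\}$. By Lemma 3(b) and (2), the expression multiplying $\chi$ has conditional mean at most

$$
q(1-\mu_{I-1})+\mu_{I-1}\omega(R)=q-\mu_{I-1}\big(\tfrac1R-p\big)_+\le q-\tfrac1e\big(\tfrac1R-p\big)_+ .
$$

On the other side, $Q^A(x)\ge a_x/d+\chi(1-a_x/d)$. The same conditioning gives

$$
\mathbb EQ^A(x)\ge p+\mathbb E\Big[\chi\Big(1-\frac{1+(R-1)p}d\Big)\Big].
$$

**Step 4: reduction to a deterministic inequality.** Let $P_j$ be the probability that at least $j$ neighbors of $x$ are inspected and the first $j-1$ are negative. For $j\le d-1$, the agent is served with $R=d-j+1$ with probability $pP_j$. Subtracting the bounds in Step 3 gives

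$$
\frac ep\big(\mathbb EQ^A(x)-\mathbb EC_x\big)\ge1-(e-1)\xi+\sum_{j=1}^{d-1}P_j\left(\frac{e(jp-1)}d+\Big(\frac1{d-j+1}-p\Big)_+\right).
$$

We have $P_1\le1$ and $P_{j+1}\le qP_j$. So $(P_j/q^{j-1})_j$ is a nonincreasing sequence in $[0,1]$, and hence a convex combination of the sequences $(\mathbf 1_{j\le h})_j$ for $0\le h\le d-1$. Also, by telescoping, $\sum_{j\le h}q^{j-1}(jp-1)=-hq^h$. It therefore suffices to show, for each such $h$, that

$$
D_h:=1-(e-1)\xi-\frac{ehq^h}d+\sum_{j=1}^hq^{j-1}\Big(\frac1{d-j+1}-p\Big)_+\ge0 .
$$

Suppose $pd\le1$. Then $\xi=0$ and every term $1/(d-j+1)-p$ is nonnegative. Since $\sum_{j\le h}pq^{j-1}=1-q^h$ and $q^{j-1}\ge q^h$,

$$
D_h\ge q^h\big(1+H_d-H_{d-h}-eh/d\big)\ge0
$$

by Lemma 3(a).

Suppose $pd>1$. Then $ehq^h\le ehe^{-ph}\le1/p$, so (3) gives

$$
D_h\ge\big(1-0.53(e-1)\big)\Big(1-\frac1{pd}\Big)\ge0 .
$$

This proves (a).

#### Part (b)

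We have $\mathbb EF(\emptyset)=pn$ and $\mathbb E\Theta\le q^2n$. Lemma 1 gives

$$
\mathbb EF(S_g)\ge(1-1/e)\,\mathbb E\,\mathrm{OPT}+\frac ne\big(p-(e-1)q^2\big).
$$

The last term is nonnegative when $p\ge1/2$. ∎

### B.3 Proof of Proposition 1

Let $Y$ be $\mathrm{OPT}$ or $\mathrm{OPT}^+$, and let $Y_t$ be its value after the label of $t$ is set to negative. Then $Y_t\le Y$, and $Y_t$ does not depend on the label of $t$. The Efron–Stein inequality [BLM13, Theorem 3.1] gives

$$\operatorname{Var}Y\le\mathbb E\sum_t(Y-Y_t)^2 .$$

Let $S$ attain $Y$. For positive $t$, evaluate $S\setminus\{t\}$ in the altered labeling. Only neighbors of $t$ lose welfare, so $Y-Y_t\le\tau$.

Now sum one agent's losses over all positive $t$.

- With at least two revealed positive neighbors, it loses nothing.
- With exactly one, only that neighbor causes a loss, of at most $1$.
- With none, each positive neighbor causes a loss of $1/|N(x)\setminus S|$.

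In each case the sum is at most $Q^S(x)$. Hence $\sum_t(Y-Y_t)\le Y$ and $\operatorname{Var}Y\le\tau\,\mathbb EY$. Theorem 1(a) gives $\mathbb E\,\mathrm{OPT}^+\ge(1-1/e)\,\mathbb E\,\mathrm{OPT}$, and Chebyshev's inequality finishes the proof. ∎

### B.4 Proof of Theorem 2

Feige [Fei98] proved that, for every $\eta>0$, it is NP-hard to distinguish set systems in which $K$ sets cover all $n$ elements from those in which any $K$ sets cover at most $(1-1/e+\eta)n$ elements.

Assume $\varepsilon\le1/e$, and choose a positive rational $p=\eta\le\varepsilon/4$. Create one agent per element. Create $L$ targets per set, each adjacent to the elements of that set, where $(1-p)^L\le\eta$. For every labeling and every $S$,

$$F(S)\le|N(S)|+F(\emptyset).$$

If a cover exists, reveal a positive copy of each of its sets whenever one is available. This shows $\mathbb E\,\mathrm{OPT}\ge(1-\eta)n$. An algorithm with the stated ratio then has $\mathbb EF(S)\ge(1-1/e+3\eta)n$, and so $\mathbb E|N(S)|\ge(1-1/e+2\eta)n$.

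Thus $|N(S)|>(1-1/e+\eta)n$ with probability at least $\eta$. In the other case this never happens. Sampling labels and repeating gives $\mathrm{NP}=\mathrm{RP}$. ∎

## C Missing Proofs for Section 4

### C.1 Proof of Theorem 3

Run Algorithm 1 with $\pi=0$ and budget $K'$, and consider its final state. We use the following notation.

- $u_x$ is the indicator that $x$ is uncovered, and $c_x=\Pr[x\text{ is covered}]$.
- $h_x=d_x-r_x$ is the number of inspected neighbors of $x$.
- $\bar p_x$ is the average prior in $N(x)\cap U$, or zero if this set is empty.
- $p_x^{\min}$ and $p_x^{\max}$ are the extreme priors in $N(x)$.
- $\Omega=\sum_{x\text{ covered}}(1-1/d_x)$.

**Lemma 4.** *For every labeling,*

$$
\mathrm{OPT}\le\sum_x\Big(1-u_x+u_x\frac{a_x}{r_x}\Big)+\frac K{K'}\,\Omega. \tag{5}
$$

*Conditional on the final history, an uncovered agent has $\mathbb Ea_x=r_x\bar p_x$. Moreover,*

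$$
\mathbb E[u_x\bar p_xh_x]\le(\Lambda-p_x^{\max})\,c_x. \tag{6}
$$

*Proof.* Scores never increase. If $U\ne\emptyset$ at the end, then $K'$ targets were selected, each with score at least the final maximum score. Their scores at selection sum to at most $\Omega$. So the final maximum is at most $\Omega/K'$, and Lemma 2 gives (5).

The conditional mean holds because all positive neighbors of an uncovered agent are uninspected.

Let $J$ count the inspections of neighbors of $x$ that begin while $x$ is uncovered. Each covers $x$ with conditional probability at least $p_x^{\min}$, so $c_x\ge p_x^{\min}\,\mathbb EJ$. Since $u_xh_x\le J-(1-u_x)$,

$$
\mathbb E[u_x\bar p_xh_x]\le p_x^{\max}\big(1/p_x^{\min}-1\big)c_x\le(\Lambda-p_x^{\max})\,c_x. \qquad∎
$$

*Upper bound.* Write $\rho=\rho(\Lambda)$. If $r_x\ge1$, then $r_x/d_x\ge1/(h_x+1)$. Hence Lemma 4 gives

$$
\begin{aligned}
\rho\,\mathbb EQ^A(x)-\mathbb E\Big[1-u_x+u_x\frac{a_x}{r_x}\Big]
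&=(\rho-1)c_x+\mathbb E\Big[u_x\bar p_x\Big(\frac{\rho\, r_x}{d_x}-1\Big)\Big]\\
&\ge\mathbb E\Big[u_x\bar p_x\Big(\frac{(\rho-1)h_x}\Lambda+\frac\rho{h_x+1}-1\Big)\Big].
\end{aligned}
$$

The last bracket is nonnegative by the definition of $\rho$. Sum over agents, and use (5) together with $\Omega\le F(A)$.

*Lower bound.* Let $h\ge1$ attain $\rho$, and set $K=h$. Join all $n$ agents to $h$ shared targets of prior $p$, and give each agent a private target of prior $\Lambda p$.

Revealing the shared targets gives value $1$ to every agent that has a positive neighbor. So

$$\mathbb E\,\mathrm{OPT}\ge n\big(1-(1-p)^h(1-\Lambda p)\big).$$

Some shared target is positive with probability at most $hp$. Otherwise, a positive-only planner improves at most $K'$ agents. Its expected welfare is therefore at most

$$np\Big(h+\frac\Lambda{h+1}\Big)+K'.$$

Letting $n\to\infty$ and then $p\to0$, the ratio of these two bounds tends to $\rho$. ∎

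### C.2 Proofs of Theorem 4 and Corollary 2

Agents of degree one never gain, so we discard them. For $\mathcal Y\subseteq\mathcal X$, let $G_{\mathcal Y}$ be the gain of the agents in $\mathcal Y$. For $t\in N(x)$, let $p(x,t)$ be the average prior in $N(x)\setminus\{t\}$.

If only $j$ negative neighbors of $x$ are revealed, its gain is $a_xj/(d_x(d_x-j))$, and its contribution to $\ell$ is $a_xj/(d_x(d_x-1))$. Since $a_x\le d_x-j$,

$$
\text{its gain is at most }j/d_x,\text{ and at most $d_x-1$ times its contribution to }\ell. \tag{7}
$$

**Lemma 5 (high priors).** *If $p(x,t)\ge\beta>0$ for all $x\in\mathcal Y$ and $t\in N(x)$, then*

$$\mathbb E\max_{B\text{ negative},\,|B|\le K}G_{\mathcal Y}(B)\le\mathbb EM/\beta .$$

*Proof.* Let $v_t=\sum_{x\in\mathcal Y\cap N(t)}1/d_x$, and fix an order of the targets by decreasing $v_t$. Let $B^*$ be the first $K$ negative targets, or all of them if there are fewer. By (7), the maximum in the lemma is at most $\sum_{t\in B^*}v_t$.

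Making a target $s\ne t$ positive cannot remove $t$ from $B^*$. By independence, $\Pr[t\in B^*,\ s\text{ positive}]\ge p_s\Pr[t\in B^*]$. Therefore

$$
\mathbb EM\ge\mathbb E\ell(B^*)\ge\sum_t\Pr[t\in B^*]\sum_{x\in\mathcal Y\cap N(t)}\frac{p(x,t)}{d_x}\ge\beta\,\mathbb E\sum_{t\in B^*}v_t . \qquad∎
$$

**Lemma 6 (low priors).** *Let $\gamma>0$. Suppose that $p(x,t)\le1-\gamma$ and $\Lambda-p_x^{\max}\le\theta(d_x-1)$ for all $x\in\mathcal Y$ and $t\in N(x)$. Then*

$$\mathbb E\max_{|S|\le K}G_{\mathcal Y}(S)\le\Big(1+\frac{1+\theta}\gamma\Big)\mathbb EM .$$

*Proof.* Apply Lemma 4 with $K'=K$ to the instance containing only the agents in $\mathcal Y$. Subtracting the baseline welfare from (5) gives

$$
\max_{|S|\le K}G_{\mathcal Y}(S)\le G_{\mathcal Y}(A)+\Omega+\sum_{x\in\mathcal Y}u_x\Big(\frac{a_x}{r_x}-\frac{a_x}{d_x}\Big).
$$

The last sum has expectation $\sum_x\mathbb E[u_x\bar p_xh_x]/d_x$, which is at most $\theta\,\mathbb E\Omega$ by (6).

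Condition on the history through the inspection that covers $x$. Then $a_x$ has mean at most $1+(d_x-1)(1-\gamma)$, so the gain $1-a_x/d_x$ has mean at least $\gamma(1-1/d_x)$. Hence $\gamma\,\mathbb E\Omega\le\mathbb EG_{\mathcal Y}(A)\le\mathbb EM$, and the lemma follows. ∎

*Proof of Theorem 4.* Partition the agents into three classes, which do not depend on the labels.

- $\mathcal Y_1$ contains the agents with $d_x-1<3\sqrt\Lambda$.
- $\mathcal Y_2$ contains the other agents for which $p(x,t)\ge1/3$ for all $t\in N(x)$.
- $\mathcal Y_3$ contains the rest.

Changing $t$ changes $p(x,t)$ by at most $1/(d_x-1)$. So every $x\in\mathcal Y_3$ has $p(x,t)\le2/3$ for all $t\in N(x)$.

Let $S$ be optimal, with positive part $S^+$ and negative part $S^-$. Each agent's gain under $S$ equals its gain under one of these parts. Thus

$$
G^\star\le G(S^+)+G_{\mathcal Y_1}(S^-)+G_{\mathcal Y_2}(S^-)+G_{\mathcal Y_3}(S).
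$$

The first term is at most $M$, and the second is at most $3\sqrt\Lambda\,M$ by (7). The third has mean at most $3\,\mathbb EM$ by Lemma 5. The fourth has mean at most $(4+\sqrt\Lambda)\,\mathbb EM$, by Lemma 6 with $\gamma=1/3$ and $\theta=\sqrt\Lambda/3$. Hence

$$
\mathbb EG^\star\le(4\sqrt\Lambda+8)\,\mathbb EM. \tag{8}
$$

For a common prior $p\le1/2$, Lemma 6 applies to all agents with $\Lambda=1$ and $\gamma=\theta=q$. It gives $\mathbb EG^\star\le(2+1/q)\,\mathbb EM\le4\,\mathbb EM$. For $p\ge1/2$, Lemma 5 gives $\mathbb EG^\star\le(1+1/p)\,\mathbb EM\le3\,\mathbb EM$. Lemma 1 completes the proof in each case. ∎

*Proof of Corollary 2.* Restrict the instance to one group. On positive sets, $G$ is a weighted coverage function, and $\ell$ is additive. Taking a random subset therefore shows that reducing the budget from $K$ to $k$ retains at least a $k/K$ fraction of $M$. Now combine (8) at budget $K$ with Lemma 1 at budget $k$. Adding the targets chosen for other groups cannot hurt any agent. ∎

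### C.3 Proof of Theorem 5

#### Part (a)

We may assume $\kappa=\lfloor\sqrt\Lambda\rfloor\ge2$. Take $\kappa^2$ agents, $\kappa+1$ shared targets of prior $1/\Lambda$, and one private target of prior $1$ per agent. With $K=\kappa+1$, revealing the shared targets always gives welfare $\kappa^2$.

Except with probability at most $(\kappa+1)/\Lambda$, all shared targets are negative. In that case, as long as none has been revealed, each has marginal gain at most $\kappa^2/((\kappa+1)(\kappa+2))$. An unrevealed private target has the larger marginal gain $(\kappa+1)/(\kappa+2)$. So greedy reveals only private targets and has welfare at most $2\kappa+1$. Overall, $\mathbb EF(S_g)\le3\kappa+2$.

#### Part (b)

For a regular graph on a vertex set $V$, let $\mathcal E(X,Y)$ be the probability that a uniformly random directed edge starts in $X$ and ends in $Y$. The Small-Set Expansion Hypothesis [RS10] says that for every $\eta>0$ there is $\delta\in(0,1/4]$ for which it is NP-hard to distinguish the following cases.

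- **Yes:** some $X$ of size $\delta|V|$ has $\mathcal E(X,V\setminus X)\le\eta\delta$.
- **No:** every $X$ of size $\delta|V|$ has $\mathcal E(X,X)\le\eta\delta$. The same bound then holds for smaller sets.

Our reduction uses product amplification, in the manner of [BS92, Man17]. Assume $\varepsilon<1/2$, and set

$$
D=\lceil40/\varepsilon\rceil,\qquad\eta=\frac1{8D},\qquad L=\lfloor\sqrt\Lambda\rfloor,\qquad k=\Big\lceil\frac{10\ln L}{D\delta}\Big\rceil .
$$

A *star* is a center vertex together with a sequence of $D$ of its neighbors, called leaves, with repetition allowed. It *meets* a set if one of its leaves lies in the set.

**Construction.** Create $L$ shared targets of prior $1/\Lambda$ for each vertex. For every sequence of $k$ stars, create $|V|L^2$ agents adjacent to all copies of all leaves of these stars. Give each agent a private target of prior $1$, and set $K=(1-\delta)|V|L$. The instance has polynomial size and spread $\Lambda$.

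**Yes case.** A random star meets $X$ with probability at most $\delta+D\eta\delta\le2\delta$. Reveal all copies of vertices outside $X$. Every agent whose stars miss $X$ then has value $1$, whatever the labels. Hence

$$
\mathrm{OPT}\ge n(1-2\delta)^k\ge ne^{-4\delta k}\ge nL^{-\varepsilon}/e .
$$

**No case.** We first show that a random star meets any set $Y$ of size $\lfloor\delta|V|/2\rfloor$ with probability at least $D\delta/10$. We may assume $|Y|\ge\delta|V|/3$.

Let $\phi(v)$ be the fraction of neighbors of $v$ that lie in $Y$, so that $\mathbb E_v\phi(v)\ge\delta/3$. At most $D|Y|$ vertices have $\phi>1/D$. Split them into $D$ sets $B_j$ of size at most $|Y|$. Each satisfies $\mathcal E(B_j,Y)\le\mathcal E(B_j\cup Y,B_j\cup Y)\le\eta\delta$, so together they contribute at most $\delta/8$ to $\mathbb E\phi$. Every other center has $1-(1-\phi)^D\ge D\phi/2$. The meeting probability is therefore at least

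$$\frac D2\Big(\frac\delta3-\frac\delta8\Big)\ge\frac{D\delta}{10}.$$

Any feasible $S$ leaves at least $\delta|V|L$ shared targets unrevealed. So at least $\delta|V|/2$ vertices each retain at least $\delta L/2$ unrevealed copies. Choose $Y$ among these vertices. An agent has value at most $2/(\delta L)$ unless one of the following holds.

- All its stars miss $Y$. This holds for at most $ne^{-kD\delta/10}\le n/L$ agents.
- Its private target is revealed. This holds for at most $K\le n/L$ agents.
- One of its shared targets is positive. The number of such agents does not depend on $S$, and has mean at most $nkDL/\Lambda\le nkD/L$.

Thus $\mathbb E\,\mathrm{OPT}\le(2+2/\delta+kD)\,n/L=O_\varepsilon(n\log L/L)$.

**Conclusion.** An algorithm with welfare ratio $\Lambda^{-1/2+\varepsilon}$ has expected welfare $\Omega(nL^{-1+\varepsilon})$ in the Yes case. For a sufficiently large constant $\Lambda$, this exceeds the No bound by a constant multiple of $n$. Sampling labelings and averaging the algorithm's welfare then distinguishes the two cases with bounded error, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
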